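# Limits of tame embeddings with jumps for computing saddle points

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Morse function on $\mathbb R^n$ has a critical point of index $k$ if its gradient stays at bounded distance from that of a nondegenerate quadratic form of index $k$. We ask whether pathfollowing with jumps can find such a point. The embeddings considered are given by a semialgebraic (or o-minimal) condition on finitely many derivatives at a fixed number of points, and they produce curves for a dense set of data. A jump passes to another connected component through points already at hand, and any number of jumps is allowed.

For $n\ge5$ and $2\le k\le n-2$ we prove that every such embedding misses all critical points of index $k$ on a nonempty open set of functions. The result extends to random parameters, and to $q$-dimensional solution sets if $n\ge 2q+3$ and $q<k<n-q$. For $k=0$, in contrast, an explicit embedding with such jumps reaches a local minimizer for a dense set of functions.

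**Keywords:** Parametric optimization, embeddings, jumps, saddle points, o-minimality

## 1 Introduction

We consider the problem of computing a critical point of prescribed index:

$$(P_k)\qquad \text{find } x\in\mathbb R^n \text{ such that } Df(x)=0 \text{ and } D^2f(x) \text{ has exactly } k \text{ negative eigenvalues.}$$

The function $f$ is taken from the class

$$\mathcal C_k=\Big\{f\in C^\infty(\mathbb R^n,\mathbb R)\ \Big|\ \sup_x|Df(x)-DQ_k(x)|<\infty\Big\},\qquad Q_k(x)=-\sum_{i\le k}x_i^2+\sum_{i>k}x_i^2 .$$

The case $k=0$ corresponds to local minimization of a coercive function. The case $0<k<n$ arises when one maximizes over the first $k$ variables and minimizes over the others, since a nondegenerate local saddle point of this game must solve $(P_k)$. By Morse theory, $(P_k)$ has a solution whenever all critical points of $f\in\mathcal C_k$ are nondegenerate (see [6], Chapter II).

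An embedding joins the given problem to a trivial one by means of a parameter. The usual choice here is

$$f(x,t)=tf(x)+(1-t)Q_k(x-x^0).\tag{1}$$

For a Morse function $f\in\mathcal C_k$ and almost every $x^0$, the curve of critical points starting at $(x^0,0)$ arrives at $t=1$ (see [1, 8]). The index changes at turning points, however, and only its parity is under control.

For minimization the remedy is to jump to another connected component of the critical set. The theory of such jumps [14] rests on the generic singularities of Jongen, Jonker and Twilt [17]. Gómez Bofill [13] gave an interior embedding in which the singularities admitting no jump do not obstruct the path, and proved it regular for generic original data. Pathfollowing with jumps therefore succeeds generically on compact feasible sets with a known interior point. Many other embeddings have been designed, see [4] and its references. This raises the question whether a suitable embedding, with enough jumps, also finds the other critical points whose existence Morse theory guarantees.

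We show that the answer is negative for $n\ge5$ and $2\le k\le n-2$, for all embeddings with the following two properties:

- They are described by a semialgebraic, or more generally o-minimal, condition on finitely many derivatives of $f$ at a fixed number $N$ of points.
- Their solution sets consist of curves for a dense set of data.

The number $N$, the order of the derivatives and the number of auxiliary variables are arbitrary. The method may explore whole connected components and jump as often as it likes, with the best possible choices. A jump keeps some of the current points or starting points and discards the rest. Theorem 1 gives an open set of functions for which at most one critical point can be approached, and this point has index $k+2$ or $k-2$.

In [13, 14] a jump is carried out by a descent method. In our setting the descent has to run along curves of the embedding, and free iterations or differential equations are not covered. Theorem 2 shows that these jumps still do the work they are meant for: with $n$ points they reach a local minimizer for a dense set of functions in $\mathcal C_0$.

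Methods aimed at a prescribed index are proposed in [7, 12, 22]. Levitt and Ortner [20] showed that the dimer and gentlest ascent dynamics can cycle. The lower bounds in [16, 24] and the hardness results in [19] concern the cost of computing fixed points or stationary points. We know of no earlier result that excludes success for a whole class of embeddings with unlimited path length and unlimited jumps.

The proof borrows three ideas. The first is to hide features in thin channels, as in [16]. The second is to collect two critical points in a critical circle, as in the round handles of Asimov [2]. The third is that a large binary tree cannot be evaluated with few pebbles (Paterson and Hewitt [23]); our model is a continuous relative of the jumping automata in [9]. The new step is a function for which access to a topologically forced critical point requires evaluating such a tree.

Section 2 contains the definitions and three auxiliary results. The main theorem is proved in Section 3. Section 4 presents the embedding for local minimizers, and Section 5 discusses the scope of the results and the open cases.

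## 2 Preliminary notions

We write $|\cdot|$ for the Euclidean norm. The $\nu$-jet $j^\nu f(x)$ consists of $x$ and the partial derivatives of $f$ at $x$ of order at most $\nu$. The space of these jets is $\mathcal J^\nu$. Function spaces carry the strong (Whitney) topology unless the weak one is named, see [15]. The class $\mathcal C_k$ is open.

We fix an o-minimal expansion of the real field and call its sets *definable*. The reader may think of semialgebraic sets, but formulas containing $\exp$ and $\log$ are also admissible. The following facts can be found in [11]:

- A definable set is a finite union of definable $C^r$ manifolds, for any finite $r$.
- Taking the closure or a definable image does not increase its dimension.
- The fibres of a given dimension lie over a definable set, and the dimensions of base and fibre add.
- The members of a definable family have a bounded number of connected components.

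### 2.1 Embeddings and jumps

**Definition 1**
A *tame embedding* with $N$ evaluation points is a definable set $Z\subset(\mathcal J^\nu)^N\times\mathbb R^p$. Its solution set for the data $f$ is

$$\Sigma(f)=\{w=(x^1,\dots,x^N,\lambda)\mid (j^\nu f(x^1),\dots,j^\nu f(x^N),\lambda)\in Z\}.$$

We call $x^1,\dots,x^N$ the *evaluation points* of $w$. The embedding is *$q$-regular* if the functions $f$ for which $\Sigma(f)$ has $(q+1)$-dimensional Hausdorff measure zero are dense in the weak $C^{\nu+1}$ topology. *Regular* means $1$-regular.

The vector $\lambda$ collects the homotopy parameter, multipliers and other auxiliary variables. The critical set of (1) is an example with $N=1$. So is the generalized critical set of a one-parametric problem built semialgebraically from $f(x)$. It is regular if that problem is generically of the class of Jongen, Jonker and Twilt. Branch points and unbounded curves are permitted.

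Suppose that $Z_\xi$ depends on a random parameter $\xi$, and that for each smooth $f$ its solution set is almost surely a countable union of curves. Since the weak topology is separable, $Z_\xi$ is then almost surely regular. Thus definable probability-one homotopies are included.

**Definition 2**
Let $X\subset\mathbb R^n$ be a set of starting points. A *jump* leads from $w\in\Sigma(f)$ to any $w'\in\Sigma(f)$ such that each evaluation point of $w'$ is an evaluation point of $w$ or belongs to $X$.

Let $\Sigma^*(f)$ be the smallest union of connected components of $\Sigma(f)$ that is closed under jumps and contains every $w\in\Sigma(f)$ whose evaluation points all lie in $X$. A point is *reachable from $X$* if it is an evaluation point of some $w\in\Sigma^*(f)$.

In a typical use, one point rests at a singularity while a second one follows an auxiliary curve to another branch. The first point is then discarded.

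### 2.2 Perturbations of the data

Fix $N$ and $\nu$, where we may assume $\nu\ge1$. Put $d=N(\nu+1)-1$ and fix an integer $r>d+\nu+nN$. Let $\mathcal P$ be the space of polynomials of degree at most $d$, with any norm, and let $\varrho(x)=(1+|x|^2)^{-d}$. For $P\in\mathcal P$ all derivatives of $\varrho P$ are bounded.

The first proposition reduces arbitrary small perturbations to this finite-dimensional family.

**Proposition 1**
*For every $\delta>0$ there is an open neighbourhood $\mathcal N$ of $0$ in $C^r(\mathbb R^n,\mathbb R)$ with the following property. For $h\in\mathcal N$ and any $N$ points, there is $Q\in\mathcal P$ with $\|Q\|<\delta$ such that $\varrho Q$ and $h$ have the same $\nu$-jets at these points.*

**Proof:**
We use Kergin interpolation [18, 21]. Given $m+1$ points in a closed ball $D$ and $g\in C^m(D)$, it yields a polynomial $Kg$ of degree at most $m$ that has the same $(l-1)$-jet as $g$ at each point listed $l$ times. Moreover $\|Kg\|\le C\|g\|_{C^m(D)}$, with $C$ independent of the points.

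First let $g$ be supported in $\{|x|\le s\}$, where $s\ge1$. One of the shells $\{2^js<|x|\le2^{j+1}s\}$, $j=0,\dots,N$, contains none of the given points. For this $j$ put $D=\{|x|\le 2^js\}$ and

$$\pi(x)=\prod_z\big(1-\langle x,z\rangle/|z|^2\big)^{\nu+1},$$

where $z$ runs over the given points outside $D$. The coefficients of $\pi$ are uniformly bounded, and $\pi\ge2^{-N(\nu+1)}$ on $D$. Interpolate $g/\pi$ at the given points in $D$, each listed $\nu+1$ times, and multiply the result by $\pi$. If there are no such points, take $0$. We obtain an element of $\mathcal P$ that has the $\nu$-jets of $g$ at all $N$ points and has norm at most $C_s\|g\|_{C^d}$.

Now take a locally finite partition of unity $(\zeta_i)_{i\ge1}$ with $\zeta_i$ supported in $\{|x|\le s_i\}$. Define $\mathcal N$ by the conditions $C_{s_i}\|\zeta_ih/\varrho\|_{C^d}<2^{-i}\delta$. Let $Q$ be the sum of the interpolants of those $\zeta_ih/\varrho$ whose support contains one of the points. $\square$

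The proof also shows that arbitrary $\nu$-jets at $N$ distinct points are realized by an element of $\mathcal P$.

Let $\operatorname{tr}(f)\subset\mathbb R^n$ be the set of all evaluation points of all elements of $\Sigma(f)$. For a semialgebraic $C^r$ function $F$ put

$$E=\{(P,x)\in\mathcal P\times\mathbb R^n\mid x\in\operatorname{tr}(F+\varrho P)\},\qquad T(F,P)=\{x\mid (P,x)\in\overline E\}.$$

If $F$ and $Z$ vary in definable families, so does $T(F,P)$.

**Proposition 2**
*If the tame embedding is $q$-regular, then $\dim T(F,P)\le q$ for almost all $P\in\mathcal P$.*

**Proof:**
Eliminate $\lambda$ by projection and fix which of the $N$ points coincide. This gives a definable set of $\ell$-tuples of jets at distinct points. Split it into finitely many $C^r$ manifolds. The map

$$(P,x^1,\dots,x^\ell)\mapsto\big(j^\nu(F+\varrho P)(x^i)\big)_{i\le\ell}$$

is a submersion at distinct points. By the parametric transversality theorem ([15], Chapter 3), for almost all $P$ the multijet of $F+\varrho P$ is transversal to all these manifolds, for all patterns of coincidence.

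Suppose that for such a $P$ one of the preimages is nonempty and has dimension greater than $q$. A transversal intersection persists for all $f$ in a weak $C^{\nu+1}$ neighbourhood. For all these $f$ a projection of $\Sigma(f)$ would contain a manifold of dimension $q+1$, which contradicts $q$-regularity.

Hence the fibres of $E$ have dimension at most $q$ outside a closed definable null set $\mathcal D\subset\mathcal P$. Over $\mathcal P\setminus\mathcal D$ the set $E$, and therefore also $\overline E$, has dimension at most $\dim\mathcal P+q$. So almost all fibres of $\overline E$ have dimension at most $q$. $\square$

The last proposition is a standard entropy estimate (see [26]). We include its short proof.

**Proposition 3**
*For every definable family of subsets of $\mathbb R^b$ there is a constant $C$ such that, for each member $A$ with $\dim A<b$ and each $0<\varepsilon\le1$,*

$$\operatorname{vol}\{y\mid |y|\le1,\ \operatorname{dist}(y,A)\le\varepsilon\}\le C\varepsilon .$$

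**Proof:**
The number of components of $A\cap H$ is bounded uniformly over the family and over all affine subspaces $H$. Translate a cubic grid of mesh $\varepsilon$ so that no vertex lies in the null set $A$.

If a closed cell meets $A$, take a face of least dimension that meets $A$. This face has positive dimension, and $A$ misses its relative boundary. It therefore contains a whole component of $A\cap H$, where $H$ is its affine hull. Only $O(\varepsilon^{1-b})$ such hulls meet a fixed ball, and a component lies in at most $2^b$ cells. So $O(\varepsilon^{1-b})$ cells meet $A\cap\{|y|\le3\}$, and the estimate follows. $\square$

## 3 Main Result

Ordinary pathfollowing is the case $q=1$ of the following theorem.

**Theorem 1**
*Let $q\ge1$, $n\ge2q+3$ and $q<k<n-q$. Let $B\subset\mathbb R^n$ be any open ball. Put $k'=k+2$ if $k\le n/2$, and $k'=k-2$ otherwise.*

*a) For every $q$-regular tame embedding there is a nonempty open set $\mathcal U\subset\mathcal C_k$ with the following property. For $f\in\mathcal U$, the closure of the set of points reachable from $\mathbb R^n\setminus B$ contains at most one critical point of $f$, and such a point is nondegenerate of index $k'$.*

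*b) Let $(Z_\xi)$ be a definable family of tame embeddings, and let $\mu$ be a Borel probability measure such that $Z_\xi$ is $q$-regular for $\mu$-almost all $\xi$. For every $\eta>0$ there is one nonempty open set $\mathcal U\subset\mathcal C_k$ that has the property in a) for all $\xi$ in a set of measure greater than $1-\eta$.*

Since $B$ is arbitrary, it can be chosen to avoid finitely many given starting points, or to contain a random starting point with arbitrarily small probability.

**Proof:**

Statement a) is b) for a point mass, so we prove b). Changing the sign of $f$ and reversing the coordinates exchanges $\mathcal C_k$ and $\mathcal C_{n-k}$. Replacing $f(x)$ by $s^{-2}f(\bar x+sx)$ preserves $\mathcal C_k$. Both operations preserve tameness and $q$-regularity. We may thus assume $k\le n/2$ and $B=\{|x|<2\}$. Then

$$a:=k>q,\qquad b:=n-k-1>q .$$

Put $L=2^{4N+1}$. A *dyadic interval* is $[0,L]$ or an interval of length at least $1$ obtained from it by repeated halving. The intervals $I_i=[i-1,i]$, $i=1,\dots,L$, are the *leaves*.

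The proof has three parts. In Part I we construct a function with one thin tube for each dyadic interval, such that all critical points but one lie in the tube of $[0,L]$. In Part II we place the tubes so that the tube of an interval can only be touched when the evaluation points already account for all its leaves. In Part III we count.

**Part I: The function.**

Fix piecewise polynomial $C^r$ functions $\gamma,\beta,\tau$ of one variable as follows:

- $\gamma(s)=\gamma(0)-s^2$ near $0$, $\gamma'<0$ on $(0,1)$, and $\gamma(s)=(s-1)^2$ for $s\ge\frac12$.
- $\beta$ is nonincreasing, equals $1$ exactly on $(-\infty,1]$, and vanishes on $[2,\infty)$.
- $\tau$ is nondecreasing, vanishes on $(-\infty,-\frac15]$, and equals $1$ on $[\frac15,\infty)$.

Write $x=(x',v,x'')\in\mathbb R^k\times\mathbb R^2\times\mathbb R^{n-k-2}$ and put

$$F_0(x)=-|x'|^2+\gamma(|v|)+|x''|^2 .$$

The difference $DF_0-DQ_k$ is bounded. The critical set of $F_0$ consists of the origin, which is nondegenerate of index $k+2$, and the circle $\{x'=0,\ |v|=1,\ x''=0\}$. Let $W\subset B$ be the open $\frac12$-neighbourhood of this circle.

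Parametrize $v/|v|$ by $\theta\in\mathbb R/L\mathbb Z$ through a semialgebraic $C^r$ diffeomorphism, for instance a normalized periodic spline. For a parameter $R\ge5$ put

$$y=6R\,(|v|-1,\ x'')\in\mathbb R^b,\qquad u=6R\,x'\in\mathbb R^a .$$

In the coordinates $(\theta,y,u)$ we have $W=\{|(y,u)|<3R\}$ and $(6R)^2F_0=|y|^2-|u|^2$.

*Orbits.* Let $0<\varepsilon\le\frac1{10}$, and take *centres* $c_i\in\mathbb R^b$ and $e_i\in\mathbb R^a$ of norm at most $\frac12$, for $i=1,\dots,L$. On the strip $-\frac14\le\theta\le L+\frac14$ an *orbit* is a curve $(\theta,y(\theta),u(\theta))$ that satisfies, on each leaf $I_i$,

$$y(\theta)=c_i+\rho_i(\theta)\big(y(i-1)-c_i\big),\qquad u(\theta)=e_i+\frac{u(i-1)-e_i}{\rho_i(\theta)},$$

where $\rho_i(\theta)=1-(1-\varepsilon)\tau(\theta-i+\frac12)$. Outside $[0,L]$ the functions $y$ and $u$ are constant. Note that they are constant within distance $\frac14$ of every integer.

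Exactly one orbit passes through each point of the strip. Its values at $\theta=m$, for $m=0,\dots,L$, are denoted by $y_m$ and $u_m$. They are semialgebraic $C^r$ functions of the point, affine in $(y,u)$. We have

$$
\begin{aligned}
|y_{m-1}|\le3&\ \Longrightarrow\ |y_m-c_m|\le4\varepsilon\ \text{ and }\ |y_m|<1,\\
|u_m|\le3&\ \Longrightarrow\ |u_{m-1}-e_m|\le4\varepsilon\ \text{ and }\ |u_{m-1}|<1 .
\end{aligned}\tag{2}
$$

Put $Y_m=\beta(|y_m|)$ and $U_m=\beta(|u_m|)$. These functions are constant along orbits, and (2) gives

$$Y_m(1-Y_{m'})=0,\qquad (1-U_m)\,U_{m'}=0\qquad\text{for }m<m'. \tag{3}$$

*Tubes.* For a dyadic interval $I=[\alpha,\omega]$ that is not a leaf, let $O_I\subset W$ be the image of

$$\{\alpha-\tfrac14<\theta<\omega+\tfrac14,\ \ |y_\alpha|<3,\ \ |u_\omega|<3\}$$

under reduction of $\theta$ modulo $L$. On this set $|y|<3$ and $|u|<3$, so $\overline{O_I}$ is a compact subset of $W$. For a leaf, $O_I\subset W$ is defined by the condition on $\theta$ alone. All $O_I$ are open.

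*The tree formula.* For a dyadic interval $I$ containing the leaf $I_j$, define $\Phi_I^j$ recursively. If $I=I_j$, put $\Phi^j_I=0$. If $I$ has midpoint $m$, left half $I'$ and right half $I''$, put

$$\Phi_I^j=\begin{cases}U_m+(1-U_m)\,\Phi^j_{I'}&\text{if } j\le m,\\ (1-Y_m)\,\Phi^j_{I''}&\text{if } j>m.\end{cases}\tag{4}$$

Finally let

$$\Phi^j=(1-Y_0)\big(U_L+(1-U_L)\,\Phi^j_{[0,L]}\big).\tag{5}$$

All these functions take values in $[0,1]$. The formula for $\Phi^j$ contains $Y_m$ only for $m<j$, and $U_m$ only for $m\ge j$.

**Claim I:** *We have $(1-Y_0)U_1=\Phi^1\ge\Phi^2\ge\dots\ge\Phi^L=(1-Y_0)U_L$.*

*Proof of Claim I:* We show by induction on $I=[\alpha,\omega]$ that $\Phi^j_I$ is nonincreasing in $j$, that $\Phi_I^\omega=0$, and that $\Phi_I^{\alpha+1}=U_{\alpha+1}$ unless $I$ is a leaf. The two identities follow from (3) and (4). Both operations in (4) are monotone, so monotonicity within each half is inherited. At the midpoint we have $\Phi^m_I=U_m\ge U_{m+1}\ge\Phi_I^{m+1}$. The claim now follows from (5) and (3). $\square$

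Put $\psi(s)=s^2(1-\beta(s))$, so that $\psi=0$ on $[0,1]$ and $\psi'>0$ on $(1,\infty)$. Put $\chi_j(\theta)=\tau(\theta-j+1)-\tau(\theta-j)$. Let $\phi$ be the $L$-periodic $C^r$ function that equals $\tau(\theta)-\theta/L$ on $[-\frac12,L-\frac12]$. On $(\mathbb R/L\mathbb Z)\times\mathbb R^b\times\mathbb R^a$ define

$$G=\psi(|y|)-\psi(|u|)+\phi(\theta)+\sum_{j=1}^L\chi_j(\theta)\,\Phi^j .\tag{6}$$

The $j$-th summand is evaluated at the representative $\theta\in(j-\frac54,j+\frac14)$, and is zero if there is none. Finally put

$$F=F_0+(6R)^{-2}\,\beta\big(|(y,u)|/R\big)\,\big(G-|y|^2+|u|^2\big)\ \text{ on } W,\qquad F=F_0\ \text{ elsewhere.}\tag{7}$$

This is a $C^r$ function, and it is semialgebraic jointly in $x,\varepsilon,R$ and the centres.

**Claim II:** *For each $\varepsilon$ there is $R=R(\varepsilon)$ such that, for all centres, every critical point of $F$ other than the origin lies in $O_{[0,L]}$.*

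*Proof of Claim II:* For fixed $\varepsilon$, the function $G-|y|^2+|u|^2$ and its derivative in $(y,u)$ are bounded, uniformly in the centres. For large $R$ it follows that $D_{(y,u)}F\ne0$ where $R\le|(y,u)|<3R$. Where $|(y,u)|<R$ we have $F=(6R)^{-2}G$. So it suffices to examine $G$.

Let $\frac15<\theta<L-\frac15$. The sum in (6) then equals

$$\Phi^1-\sum_{m=1}^{L-1}\tau(\theta-m)\,(\Phi^m-\Phi^{m+1}),$$

which is nonincreasing along orbits by Claim I. Along an orbit, $y$ moves towards a centre and $u$ moves away from one. The centres have norm at most $\frac12$, so $\psi(|y|)-\psi(|u|)$ is nonincreasing too. Since $\phi'=-1/L$, the derivative of $G$ along the orbit is negative.

Now let $|\theta|<\frac14$ modulo $L$. By Claim I,

$$G=\psi(|y|)-\psi(|u|)+\tau-\frac\theta L+(1-\tau)\,(1-\hat Y(y))\,\beta(|u|)+\tau\,(1-\beta(|y|))\,\hat U(u).$$

Here $\tau=\tau(\theta)$, the function $\hat Y$ is $Y_0$ at the representative near $L$, and $\hat U$ is $U_1$ at the representative near $0$. By (2), $\hat Y$ and $\hat U$ vanish outside the unit balls. There are three cases:

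- If $|y|>1$, the radial derivative in $y$ is at least $\psi'(|y|)>0$.
- If $|u|>1$, the radial derivative in $u$ is at most $-\psi'(|u|)<0$.
- If $|y|\le1$ and $|u|\le1$, then $D_\theta G=\tau'\hat Y-1/L$.

A critical point therefore has $\hat Y>0$ and $|u|\le1$. Its representative near $L$ satisfies $|y_0|<2$ and $|u_L|\le1$, so it lies in $O_{[0,L]}$. $\square$

The centres range over a compact set, and $|DF|\to\infty$ at infinity. Hence $|DF|$ is bounded away from zero outside $O_{[0,L]}$ and a small ball around the origin, uniformly in the centres. So there is $\kappa=\kappa(\varepsilon)>0$ with the following property:

$(*)$ If the first and second derivatives of $f-F$ are bounded by $\kappa$, then $f$ has exactly one critical point outside $O_{[0,L]}$, and it is nondegenerate of index $k+2$.

**Part II: The choice of the centres.**

For each leaf $I_i$ we define a comparison function $F^{(i)}$ by making three changes in (6) and (7):

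- Delete the $i$-th summand.
- In $\Phi^j$ with $j>i$, replace $Y_m$ by $0$ for all $m<i$.
- In $\Phi^j$ with $j<i$, replace $U_m$ by $0$ for all $m\ge i$.

The function $F^{(i)}$ is semialgebraic and $C^r$. None of its terms follows an orbit across the middle of $I_i$. Therefore *$F^{(i)}$ does not depend on $c_i$ and $e_i$.*

**Claim III:** *If $x\notin O_I$ for all dyadic $I\supseteq I_i$, then $F=F^{(i)}$ near $x$.*

*Proof of Claim III:* We may assume $x\in W$. The $i$-th summand vanishes near $x$. Let $j\ne i$ be such that $x$ has a representative with $\theta\in\operatorname{supp}\chi_j$. Let $I=[\alpha,\omega]$ be the smallest dyadic interval containing $I_i$ and $I_j$, and let $m$ be its midpoint.

The replacements do not affect $\Phi^j_I$. The function $\Phi^j$ arises from $\Phi_I^j$ by operations that involve only $Y_l$ with $l\le\alpha$ and $U_l$ with $l\ge\omega$. Call these the outer variables. Since $x\notin O_I$, we have $|y_\alpha|\ge3$ or $|u_\omega|\ge3$. By (2), either all outer $Y_l$ or all outer $U_l$ vanish near $x$.

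Let $j>i$, so that the outer $Y_l$ are the ones replaced. If they vanish near $x$, nothing changes. Otherwise the outer $U_l$ vanish, and near $x$

$$\Phi^j=\Phi^j_I\prod_{l}(1-Y_l),$$

with the product over the outer $Y_l$. By (4), $\Phi^j_I$ has the factor $1-Y_m$, and $(1-Y_m)Y_l=0$ by (3). So $\Phi^j=\Phi^j_I$ both before and after the replacement.

Let $j<i$, so that the outer $U_l$ are replaced. If they do not all vanish near $x$, then the outer $Y_l$ do, and

$$1-\Phi^j=(1-\Phi_I^j)\prod_l(1-U_l).$$

Now $1-\Phi^j_I$ has the factor $1-U_m$, and $(1-U_m)U_l=0$. Again $\Phi^j=\Phi^j_I$ before and after the replacement. $\square$

For $w=(x^1,\dots,x^N,\lambda)$ define the set of *covered* leaves,

$$\Lambda(w)=\{i\mid \text{some evaluation point of } w \text{ lies in } O_I \text{ for some dyadic } I\supseteq I_i\}.$$

From now on an index $\xi$ refers to the embedding $Z_\xi$.

**Claim IV:** *One can choose $\varepsilon$, the centres, a nonempty open set $\mathcal U\subset\mathcal C_k$ and a set $\Xi$ with $\mu(\Xi)>1-\eta$ such that the following holds for $f\in\mathcal U$ and $\xi\in\Xi$. The hypothesis of $(*)$ is satisfied. If $w\in\Sigma_\xi(f)$ and $i\notin\Lambda(w)$, then no evaluation point of $w$ lies in $\overline{O_I}$ for any dyadic $I\supsetneq I_i$.*

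*Proof of Claim IV:* Consider the compact sets

$$K_i=\Big(\bigcup_{I\supsetneq I_i}\overline{O_I}\Big)\setminus O_{I_i}.$$

For given $\varepsilon$ take $R(\varepsilon)$ and $\kappa(\varepsilon)$ from Part I. Choose the following independently at random:

- each centre, uniformly in its ball of radius $\frac12$;
- the parameter $\xi$, according to $\mu$;
- $P$, uniformly in a ball of $\mathcal P$ on which the first and second derivatives of $\varrho P$ are bounded by $\kappa/2$.

The set $T_i=T_\xi(F^{(i)},P)$ does not depend on $c_i$ and $e_i$. By Proposition 2 and Fubini's theorem, $\dim T_i\le q$ almost surely. All events considered here are definable, hence Borel.

Let $A_i\subset\mathbb R^b$ be the set of values of $y_i$ at representatives of points of $T_i\cap W$ with $i\le\theta\le L+\frac14$. Let $A_i'\subset\mathbb R^a$ be the set of values of $u_{i-1}$ at such representatives with $-\frac14\le\theta\le i-1$. Neither set depends on $c_i$ or $e_i$. Almost surely both have dimension at most $q<\min(a,b)$.

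A point of $K_i$ has a representative with $\theta\ge i+\frac14$ or $\theta\le i-\frac54$, at which $|y_\alpha|\le3$ and $|u_\omega|\le3$ for some $\alpha\le i-1$ and $\omega\ge i$. By (2), this representative satisfies $|y_i-c_i|\le4\varepsilon$ and $|u_{i-1}-e_i|\le4\varepsilon$. Hence

$$T_i\cap K_i\ne\emptyset\ \Longrightarrow\ \operatorname{dist}(c_i,A_i)\le4\varepsilon\ \text{ or }\ \operatorname{dist}(e_i,A_i')\le4\varepsilon .$$

The sets $A_i$ and $A_i'$ belong to definable families in which $\varepsilon$, $R$, the centres, $P$ and $\xi$ are all free parameters. Condition on everything except $c_i$ and $e_i$ and apply Proposition 3. It shows that $T_i\cap K_i\neq\emptyset$ has probability at most $C\varepsilon$, where $C$ does not depend on $\varepsilon$.

Fix $\varepsilon$ with $LC\varepsilon<\eta$. By Fubini's theorem we can fix the centres and $P$ so that $T_i\cap K_i=\emptyset$ for all $i$, for all $\xi$ in a set of measure greater than $1-\eta$. For each such $\xi$, the definition of $T_i$ and the compactness of $K_i$ give a $\delta>0$ with

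$$\operatorname{tr}_\xi\big(F^{(i)}+\varrho(P+Q)\big)\cap K_i=\emptyset\qquad\text{for all } i \text{ and all } \|Q\|<\delta .\tag{8}$$

The set of $\xi$ satisfying (8) grows as $\delta$ decreases. Fix $\delta$ so that this set $\Xi$ has measure greater than $1-\eta$.

Take $\mathcal N$ from Proposition 1, and shrink it so that its elements have first and second derivatives bounded by $\kappa/2$. Put

$$\mathcal U=C^\infty(\mathbb R^n,\mathbb R)\cap(F+\varrho P+\mathcal N).$$

This set is open and lies in $\mathcal C_k$, and its elements satisfy the hypothesis of $(*)$. It is nonempty because smooth functions are dense in $C^r$.

Let $f\in\mathcal U$, $\xi\in\Xi$, $w\in\Sigma_\xi(f)$ and $i\notin\Lambda(w)$. By Claim III and Proposition 1, at the evaluation points of $w$ the function $f$ has the same $\nu$-jets as $F^{(i)}+\varrho(P+Q)$ for some $\|Q\|<\delta$. So $w$ belongs to the solution set of the latter function. By (8) its evaluation points avoid $K_i$. They also avoid $O_{I_i}$, since $i\notin\Lambda(w)$. This proves the claim. $\square$

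**Part III: Counting.**

Fix $f\in\mathcal U$ and $\xi\in\Xi$. Call $w\in\Sigma_\xi(f)$ *complete* if $\Lambda(w)=\{1,\dots,L\}$.

A point lies in $O_{I_j}$ for at most two leaves $I_j$. If it lies in $O_I$, then $I$ contains one of these leaves. The dyadic intervals containing a given leaf are nested. Hence the covered leaves of $w$ fill at most $2N$ dyadic intervals with disjoint interiors. So the cardinality of $\Lambda(w)$ is a sum of at most $2N$ powers of two, and its binary expansion has at most $2N$ ones.

Since $L=2^{4N+1}$, every integer between $L-2^{2N}$ and $L-1$ has at least $2N+1$ ones. Therefore *an incomplete $w$ has more than $2N$ uncovered leaves.*

Let $w$ be incomplete, and let $w'$ be sufficiently close to $w$. By Claim IV, for $i\notin\Lambda(w)$ no evaluation point of $w'$ lies in an $O_I$ with $I\supsetneq I_i$. Such an $i$ belongs to $\Lambda(w')$ only if an evaluation point of $w'$ lies in $O_{I_i}$. This happens for at most $2N$ indices, so $w'$ is incomplete too.

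Completeness is also an open condition, because the sets $O_I$ are open. The incomplete elements thus form an open and closed subset of $\Sigma_\xi(f)$, and hence a union of connected components.

Starting points lie outside $B$, so they cover no leaf. In particular a jump cannot enlarge $\Lambda$. It follows that all elements of $\Sigma^*_\xi(f)$ are incomplete. An evaluation point in $O_{[0,L]}$ would cover every leaf, so this open set contains no reachable point. Together with $(*)$ this proves the theorem. $\square$

## 4 An embedding for local minimizers

We now show that the jumps of Definition 2 suffice for $k=0$. The embedding follows critical curves in nested slices. This device is familiar from the roadmaps of Canny [5] and the trajectory nets of Diener [10].

For $z\in\mathbb R^n$ and $1\le j\le n+1$ let $H_j(z)=\{x\mid x_i=z_i \text{ for } i<j\}$. For $j\le n$ put

$$\Pi_j(z)=\{x\in H_j(z)\mid \partial_if(x)=0\text{ for } i>j\},\qquad V_j(z)=\{x\in\Pi_j(z)\mid \partial_jf(x)\,\Delta_j(x)=0\},$$

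where $\Delta_j=\det(\partial_i\partial_lf)_{i,l>j}$ and $\Delta_n=1$. Thus $\Pi_j(z)$ is the critical set of a one-parametric problem with parameter $x_j$.

Fix a starting point $x^0$ and put $z^0=x^0$. A *flag* is a sequence $(z^1,\dots,z^l)$, $0\le l\le n$, with $z^i\in V_i(z^{i-1})\cup\{z^{i-1}\}$ for all $i$. Let $\Sigma(f)$ consist of all $n$-tuples

$$(z^1,\dots,z^{j-1},x,\dots,x),\qquad 1\le j\le n,\quad (z^1,\dots,z^{j-1})\text{ a flag},\quad x\in\Pi_j(z^{j-1}).\tag{9}$$

This is a semialgebraic embedding with $N=n$ and $\nu=2$.

**Condition G**

The function $f$ is real analytic and has only countably many flags.

**Theorem 2**
*Condition G holds on a dense subset of $\mathcal C_0$, and the embedding (9) is regular. If $f\in\mathcal C_0$ satisfies Condition G, then a strict local minimizer of $f$ is reachable from $\{x^0\}$.*

**Proof:**

**Part I: Density and regularity.**

Analytic functions are dense in the strong topology [25]. Given a nonempty open subset of $\mathcal C_0$, we can therefore find an analytic $f$ and a positive analytic $\sigma$ such that $f+\sigma P$ lies in this subset for all $P\in\mathcal P$ with $\|P\|\le1$.

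Call a point of a flag new if it differs from $x^0$ and from its predecessors. A new point $z^i$ lies in $V_i(z^{i-1})$. This imposes $i-1$ equations on its position and an algebraic condition of codimension $n-i+1$ on its derivatives. For each pattern of coincidences, the jets at the $\ell$ new points therefore lie in a semialgebraic set of codimension $n\ell$. Parametric transversality, used as in Proposition 2, shows that $f+\sigma P$ has countably many flags for almost all $P$. This proves density.

By the implicit function theorem, $\Pi_j(z)\setminus V_j(z)$ is a one-dimensional manifold. Under Condition G the set $\Sigma(f)$ is thus a countable union of curves and points. Since $\mathcal C_0$ is weakly dense, the embedding is regular.

**Part II: Descent.**

Let $f\in\mathcal C_0$ satisfy Condition G. Real analytic sets are locally connected [3]. In particular the countable sets $V_j(z^{j-1})$ belonging to flags are discrete.

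Call a set of points *available* if, apart from $x^0$, they are all evaluation points of a single element of $\Sigma^*(f)$. Note that $(x^0,\dots,x^0)\in\Sigma^*(f)$. We prove the following statement for $j=n+1,\dots,1$.

*If $(z^1,\dots,z^{j-1})$ is an available flag and $z=z^{j-1}$, then there is a local minimizer $x$ of $f$ on $H_j(z)$ that is available together with the flag and satisfies $x=z$ or $f(x)<f(z)$.*

For $j=n+1$ take $x=z$. Let $j\le n$, and let $A$ be the set of points of $\Pi_j(z)$ that are available together with the flag. A jump to (9) shows that $A$ is a union of components of $\Pi_j(z)$. So $A$ is open and closed in $\Pi_j(z)$.

Apply the induction hypothesis to the flag extended by $z^j=z$. It shows that $A$ contains $z$ or a point with smaller value. Since $f$ is coercive, it attains its minimum on $A$ at a point $x$, which can be chosen with $x=z$ or $f(x)<f(z)$.

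The point $x$ is a local minimizer of $f$ on $\Pi_j(z)$. If $\Delta_j(x)\ne0$, this set is locally a graph over $x_j$, along which $f$ has derivative $\partial_jf$. In any case $x\in V_j(z)$.

Now apply the induction hypothesis to the flag extended by $z^j=x$. The resulting point belongs to $A$, so by minimality it equals $x$. Thus $x$ is a local minimizer on $H_{j+1}(x)$.

For $j=n$ we have $\Pi_n(z)=H_n(z)$ and are done. For $j<n$, the critical points of $f$ on $H_{j+1}(x)$ lie in the discrete set $V_{j+1}(x)$, so this local minimizer is strict. Take a small closed ball $D$ around $(x_{j+1},\dots,x_n)$. For $\tilde x\in H_j(z)$ close to $x$, the minimum of $f$ on $\{(\tilde x_1,\dots,\tilde x_j)\}\times D$ is attained in the relative interior, at a point $\hat x\in\Pi_j(z)$ near $x$. Hence

$$f(\tilde x)\ge f(\hat x)\ge f(x).$$

This completes the induction.

For $j=1$ we obtain a reachable local minimizer of $f$. It is strict because all critical points of $f$ lie in the discrete set $V_1(x^0)$. $\square$

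Passing to $-f$ gives the corresponding result for $k=n$.

## 5 Concluding remarks

The two theorems separate local minimization from saddle point problems within one model. For $k=0$, a regular tame embedding with jumps succeeds on a dense set of data. For $n\ge5$ and $2\le k\le n-2$ none does, although every Morse function in $\mathcal C_k$ has a solution. The obstruction is the number of points held at one time. Longer paths and more jumps do not remove it.

Both assumptions on the embedding are needed. Without regularity one could take $\Sigma(f)=\mathbb R^n$, and without tameness a dense curve approaches every point. For the same reason Theorem 1 cannot extend to unrestricted iterations, which can enumerate a dense set. It also says nothing about methods that use integrals of $f$, or that refine a whole $k$-dimensional surface with a growing number of points.

The proof needs $a\ge2$ and $b\ge2$, so that a curve misses a small random ball in each of the two factors. It therefore leaves open the indices $k=1$ and $k=n-1$ for $n\ge3$, which include the mountain pass problem, and the case $n=4$, $k=2$.
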